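# How many nearest neighbours does clustering need in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many clustering methods see the data only through its $k$-nearest-neighbour graph. We determine how large $k$ must be for $n$ points drawn from a mixture in $\mathbb R^d$ whose components have unknown and different shapes. There are three or more well-conditioned log-concave components, with means at distances of order $\Delta$. In the high-dimensional regime, uniformly consistent clustering is possible if and only if $k\log(n/k)\gg d/\Delta^2$. A polynomial-time method based on semidefinite programming attains this threshold from the unweighted graph. The lower bound holds even if all edge lengths are observed and the components are spherical Gaussians whose variance ratios tend to one. Hubs therefore destroy information that no reweighting of the graph can restore.

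## 1 Introduction

### 1.1 Motivations

Spectral clustering, shared-neighbour clustering and most neighbour embeddings begin by joining each point to its $k$ nearest neighbours. The other distances are then discarded. Von Luxburg [24, Section 8.1] singles out the choice of this graph and of its parameter as a question lacking a theory. Maier, Hein and von Luxburg [17] ask for the optimal $k$ and study it in fixed dimension.

High dimension adds a difficulty. A few points, called hubs, occur in a large share of the neighbour lists [20]. If one cluster is slightly tighter than the others, it may supply the neighbours of every point. The other clusters then contain no edge at all, so they are not communities of the graph in the usual sense.

This paper answers two questions. How many neighbours are needed when the clusters have different shapes? Can the effect of hubs be undone once the graph has been built?

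### 1.2 Earlier work on neighbourhood graphs

In fixed dimension, clusters can be identified as connected components of a neighbourhood graph [8, 17]. The condition on $k$ in [17] contains a factor $4^{d+1}$.

In high dimension, the classical argument shows that distances within clusters are smaller than distances between clusters [11]. For spherical Gaussians of equal variance, it needs $\Delta^2\gtrsim\sqrt{d\log n}$. Arora, Hu and Kothari [3] analyse t-SNE at this scale. When the variances differ by a constant factor, the argument needs $\Delta^2\gtrsim d$.

The closest work is by Li and Schramm [16]. They take two spherical Gaussians of equal variance and join pairs with a large inner product. At average degree $k$, their clustering guarantee requires, among other conditions, that $k\Delta^4/d$ exceed a power of $\log n$. They leave open lower bounds that account for the information lost in forming the graph. Fernandez V and Zhu [12] prove exact recovery in the same model. Both analyses rely on an excess of edges within clusters.

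Rescaling distances to remove hubs has been studied empirically [22]. For dense affinity matrices, doubly stochastic normalisation provably corrects for unequal noise levels [14].

### 1.3 The mixture model

Fix $K\ge2$, $0<w\le 1/K$, $\kappa>1$ and $R\ge2$. Let $\mathcal M(d,\Delta)$ be the class of mixtures $P=\sum_{a=1}^K w_aP_a$ on $\mathbb R^d$ in which $P_a$ has density $e^{-U_a}$, with $U_a\in C^2$, and mean $\mu_a$, and
$$
w_a\ge w,\qquad I\preceq\nabla^2U_a\preceq\kappa I,\qquad \Delta\le\|\mu_a-\mu_b\|\le R\Delta\quad(a\ne b).
$$
Gaussians with arbitrary covariances between $I/\kappa$ and $I$ are a special case.

The pairs $(x_i,z_i)$, $1\le i\le n$, are independent, with $\mathrm P(z_i=a)=w_a$ and $x_i\sim P_{z_i}$. We observe the directed graph with adjacency matrix
$$
A_{ij}=1\{x_j\text{ is one of the }k\text{ other points nearest to }x_i\}.
$$
The error $\operatorname{err}(\hat z)$ of a labelling is the fraction of misclassified points, minimised over permutations of the labels.

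Throughout, $1\le k\le wn/4$ and
$$
p=\frac kn,\qquad L=\log\frac nk>2,\qquad s=\frac{kL\Delta^2}{d},\qquad \eta=\frac1{\sqrt s}+\frac{\sqrt L}{\Delta}.
$$
Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $K,w,\kappa,R$.

### 1.4 Our contribution

First, we cluster every mixture in the class with error $O(\eta)+o(1)$, using only $A$. When $kL^2\le d$, this improves the requirement $\Delta^2\gtrsim d$ by a factor $k\log(n/k)$. Second, we show that this factor is optimal, even when edge lengths are available. The required value of $k\log(n/k)$ is thus $d/\Delta^2$. This is larger by a factor $\Delta^2$ than the equal-variance results of [12, 16] would suggest.

Several ingredients are borrowed. The use of Grothendieck's inequality to analyse a clustering program is due to Guédon and Vershynin [13]. Chrétien, Dombry and Faivre [10] combined it with concentration of Lipschitz functions to handle dependent affinities. We also use the feasible set of Peng and Wei [18], subspace enumeration [2] and maximum margin clustering [25]. The lower bound uses strong data processing, as in distributed estimation [7].

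### 1.5 Structure of the paper

Section 2 describes the estimator and states the results. Section 3 contains the proofs, and Section 4 lists what remains open. The appendices state the standard inequalities that we use.

## 2 Main results

### 2.1 Motivation for the voting approach

We use hubs as landmarks. Give each point $j$ a score $v_j\in[-1,1]$, and let each point average the scores of its neighbours. This defines the *vote*
$$
f_v(i)=\frac{(Av)_i}{k\gamma},\qquad \gamma=\gamma_0\Delta\sqrt{L/d},
$$
where $\gamma_0$ is the constant of Proposition 1 below.

Two clusters may draw all their neighbours from a third one, but they draw them from slightly different sides of it. We will show that some vote separates them with a margin. On the other hand, every vote is close to a Lipschitz function of $x_i$, so no vote can split a single cluster with a margin. These two facts identify the true partition.

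### 2.2 A semidefinite program for the neighbour graph

Fix $\varepsilon\in(0,1)$ and put $m=K\lceil 3/\varepsilon^2\rceil^K$. The estimator uses $A$ and the parameters of the class. It has three stages.

**Embedding.** For an $n\times n$ matrix $Z$ with nonnegative entries, let $M(Z)$ be the $n^2\times n$ matrix whose row $(i,j)$ is $Z_{ij}(A_{i\cdot}-A_{j\cdot})/(nk\gamma)$. Then
$$
\|M(Z)\|_{\infty\to1}=\max_{v\in[-1,1]^n}\frac1n\sum_{i,j}Z_{ij}\,|f_v(i)-f_v(j)|.
$$
Let $\|\cdot\|_G$ be the semidefinite relaxation of this norm (Appendix B). Let $\widehat Z$ solve, to additive accuracy $\varepsilon$, the program
$$
\text{minimise }\|M(Z)\|_G\quad\text{subject to}\quad Z\succeq0,\quad Z_{ij}\ge0,\quad Z\mathbf 1=\mathbf 1,\quad \operatorname{tr}Z\le m. \tag{1}
$$
Let $\mathcal H$ be the span of the eigenvectors of $\widehat Z$ with eigenvalue at least $1/2$. Its dimension is at most $2m$.

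**Enumeration.** In $\mathcal H$, take the points of norm at most $2\sqrt n$ in a cubic lattice of mesh $\sqrt{\varepsilon n/\dim\mathcal H}$. There are at most $(C/\varepsilon)^m$ of them. Each $K$-tuple $(h_1,\dots,h_K)$ of these points gives a candidate labelling $\zeta_i=\arg\max_a h_a(i)$. Keep the candidates whose classes all have at least $wn/2$ elements.

**Selection.** Output a kept candidate $\hat z$ that minimises
$$
\operatorname{Hinge}(\zeta)=\sum_{a<b}\ \min_{v\in[-1,1]^n}\frac1n\Big[\sum_{\zeta_i=a}(1-f_v(i))_++\sum_{\zeta_i=b}(1+f_v(i))_+\Big].
$$
Each inner minimum is a linear program. If no candidate is kept, the output is arbitrary.

The running time is $\exp(C\varepsilon^{-2K-1})\,n^{O(1)}$. It is polynomial for $\varepsilon=(\log n)^{-1/(2K+1)}$.

### 2.3 Statements

**Theorem 1.** *Assume $\Delta^2\le d/L$. For every $P\in\mathcal M(d,\Delta)$, the estimator above satisfies*
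$$
\mathrm E\operatorname{err}(\hat z)\lesssim\varepsilon+\eta .
$$

The converse allows the estimator to see the exact length of every edge.

**Theorem 2.** *Let $K\ge3$. There is a constant $C_0$ such that the following holds whenever*
$$
\tau:=\frac{4\Delta^2}{d}+C_0\sqrt{\frac{\log n}{d}}\le\min\Big(\frac12,\,1-\frac1\kappa\Big).
$$
*For every estimator based on $A$ and the edge lengths, there is a mixture in $\mathcal M(d,\Delta)$ of spherical Gaussians, with variances $1-\tau$ and $1$, for which*
$$
\mathrm E\operatorname{err}(\hat z)\ge\max\Big(\frac{e^{-24s}}{2K},\ 1-\frac2K-\sqrt{6s}\Big)-\frac C{\sqrt n}.
$$

The value $1-2/K$ is the error of a rule that finds one cluster and guesses at random among the others.

**Corollary 1.** *Let $K\ge3$ and $n\to\infty$, with $kL^2\le d$ and $\Delta^2\le d/L$. The minimax error over $\mathcal M(d,\Delta)$, with or without edge lengths, tends to zero if and only if*
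$$
\frac{k\log(n/k)\,\Delta^2}{d}\longrightarrow\infty .
$$
*In that case vanishing error is achieved in polynomial time.*

*Proof.* Since $kL^2\le d$, we have $\eta\le2/\sqrt s$, so Theorem 1 gives sufficiency. For necessity, note that $kL\ge\log n$ and $d\ge kL^2\ge\log^2n$. Along a subsequence on which $s$ is bounded, $\Delta^2/d=s/(kL)\to0$. Hence $\tau\to0$ and Theorem 2 applies. ∎

Theorem 1 rests on two propositions. Let $B_x$ be the ball centred at $x$ with $P(B_x)=p$, and let $r(x)$ be its radius. The population votes are
$$
F_g(x)=\frac1{p\gamma}\int_{B_x}g\,dP,\qquad \mathcal F=\{F_g:\ g\text{ measurable},\ |g|\le1\}.
$$
Let $\Pi$ be the orthogonal projection onto the span of the differences $\mu_a-\mu_b$. Define the core of cluster $a$ by
$$
\Omega_a=\{x:\ \|x-\mu_a\|\le2\sqrt d,\ \ \|\Pi(x-\mu_a)\|\le\Delta/4\}.
$$

**Proposition 1.** *There are constants $\eta_0,\gamma_0\in(0,1)$ such that the following holds if $\Delta^2\le d/L$ and $\eta\le\eta_0$.*

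*(a) Every $F\in\mathcal F$ satisfies $|F(x)-F(x')|\lesssim\eta\|x-x'\|+\|\Pi(x-x')\|$ for all $x,x'$.*

*(b) For $a<b$ there is $F_{ab}\in\mathcal F$ with $F_{ab}\ge1$ on $\Omega_a$, $F_{ab}\le-1$ on $\Omega_b$, and $|F_{ab}|\lesssim1$ on $\bigcup_c\Omega_c$.*

The second proposition compares sample votes with population votes. It needs no bound on in-degrees, so hubs do not affect it. Related sampling bounds for the cut norm and for Max-Cut appear in [21, 6].

**Proposition 2.** *We have*
$$
\mathrm E\sup_{v\in[-1,1]^n}\ \inf_{F\in\mathcal F}\ \frac1n\sum_i|f_v(i)-F(x_i)|\lesssim\frac1{\gamma\sqrt k}.
$$
*For fixed $g$ with $|g|\le1$ and $v_j=g(x_j)$, we also have $\mathrm E|f_v(i)-F_g(x_i)|\lesssim 1/(\gamma\sqrt k)$.*

Note that $\gamma\sqrt k=\gamma_0\sqrt s$, so both bounds are $O(\eta)$.

## 3 Proofs

### 3.1 Proof of Proposition 1

Translate so that $\mu_1=0$. The assumptions give $\|\mu_c\|\le R\Delta\le R\sqrt d$ and $L\le\eta_0^2\Delta^2\le\eta_0^2d$.

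Let $\Sigma_c$ be the covariance of $P_c$, and let $y,y'$ be independent with law $P_c$. Integration by parts gives $\mathrm E\nabla U_c(y)=0$ and
$$
d=\tfrac12\mathrm E\langle\nabla U_c(y)-\nabla U_c(y'),\,y-y'\rangle .
$$
With the bounds on the Hessian, these identities imply
$$
d/\kappa\le\operatorname{tr}\Sigma_c\le d,\qquad \|\nabla U_c(y)\|\lesssim\sqrt d+\|y\|\quad\text{for all }y. \tag{2}
$$

#### Step 1: integrals over the boundary of a neighbourhood

Fix $x$ and write $B=B_x$, $r=r(x)$ and $\Lambda=\sqrt d+\|x\|$. Put
$$
\pi_c=P_c(B)\le p/w\le1/4,\qquad \ell_c=\log(1/\pi_c).
$$
At least one component has $\pi_c\ge p$. We call such a component *heavy*. Let $S_c$ be the measure on $\partial B$ with density $e^{-U_c}$ with respect to surface area.

Call a locally Lipschitz function $f$ *regular* for $P_c$ if
$$
\int f\,dP_c=0\qquad\text{and}\qquad\|\nabla f(y)\|\lesssim1+\|y\|/\sqrt d .
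$$
Apply (A.1) first to $\|y\|$ and then to $f$. This gives $\|f\|_{L^q(P_c)}\lesssim\phi(q)$, where $\phi(q)=\sqrt q+q/\sqrt d$. Hölder's inequality with $q=2\ell_c$ then gives
$$
\|f\|_{L^2(P_c(\cdot\mid B))}\le\pi_c^{-1/q}\|f\|_{L^q(P_c)}\lesssim\phi(\ell_c). \tag{3}
$$
Write $\ell_c=L+t$, where $t\ge-\log(1/w)$. Then $\pi_c=pe^{-t}$ and $\phi(\ell_c)\le2\sqrt L(1+t_+)$. Hence
$$
\pi_c\,\phi(\ell_c)\lesssim p\sqrt L,\qquad \pi_c\,\phi(\ell_c)^2\lesssim pL. \tag{4}
$$

We claim that $r\asymp\Lambda$. The upper bound follows from $\pi_c\le1/4$ and Markov's inequality. For the lower bound, take a heavy $c$. By (2) and (A.1), the $P_c$-mean of $\|y-x\|$ is at least
$$
(d/\kappa+\|x-\mu_c\|^2)^{1/2}-1\gtrsim\Lambda .
$$
By (3), conditioning on $B$ changes this mean by $O(\sqrt L)$. The conditional mean is at most $r$, so the claim holds for small $\eta_0$.

Let $T(y)=d-\langle\nabla U_c(y),y-x\rangle$. By (2) and integration by parts, $T/\Lambda$ is regular. Let $f$ be $O(1)$-Lipschitz on $B$, and let $\bar f$ be its mean under $P_c(\cdot\mid B)$. The divergence theorem for the field $|f(y)|(y-x)e^{-U_c(y)}$ gives
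$$
r\int|f|\,dS_c=\int_B\big(|f|\,T+\langle\nabla|f|,y-x\rangle\big)\,dP_c .
$$
Since $B$ is convex, (A.1) applies to $P_c(\cdot\mid B)$, so $f$ has variance $O(1)$ under this law. The Cauchy–Schwarz inequality and (3) yield
$$
\int|f|\,dS_c\lesssim\pi_c\,\phi(\ell_c)\,(1+|\bar f|).
$$
Combining this with (3) and (4), we obtain for such $f$
$$
\int|f|\,dS_c\lesssim p\sqrt L\quad\text{if }|\bar f|\lesssim1,\qquad\qquad \int|f|\,dS_c\lesssim pL\quad\text{if }f\text{ is regular}. \tag{5}
$$
Taking $f=1$, and using (A.2) for the lower bound, we also get
$$
S_c(\partial B)\lesssim p\sqrt L\ \text{ for all }c,\qquad S_c(\partial B)\gtrsim p\sqrt L\ \text{ for heavy }c. \tag{6}
$$

#### Step 2: proof of (b)

Let
$$
u=\frac{\mu_a-\mu_b}{\|\mu_a-\mu_b\|},\qquad \lambda(x)=\Big\langle u,\,x-\frac{\mu_a+\mu_b}2\Big\rangle .
$$
Then $\lambda\ge\Delta/4$ on $\Omega_a$, $\lambda\le-\Delta/4$ on $\Omega_b$, and $|\lambda|\lesssim\Delta$ on $\Omega=\bigcup_c\Omega_c$. For $x\in\Omega$ we have $r\asymp\sqrt d$. All these balls $B_x$ therefore lie in one ball $D$, centred at the origin, of radius $O(\sqrt d)$.

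We look for a vector field, independent of $x$, whose flux through $\partial B_x$ detects the sign of $\lambda(x)$. Set
$$
V_c(y)=u-\beta_c(y-\mu_c),\qquad \beta_c=\frac{\lambda(\mu_c)}{\operatorname{tr}\Sigma_c},
$$
so that $|\beta_c|\lesssim\Delta/d\le1/\sqrt d$. Expanding the inner product gives
$$
\langle V_c(y),x-y\rangle=\lambda(x)+e_c(y),
$$
where
$$
e_c(y)=\beta_c\big(\|y-\mu_c\|^2-\operatorname{tr}\Sigma_c\big)-\langle u+\beta_c(x-\mu_c),\,y-\mu_c\rangle .
$$
For $x\in\Omega$, the function $e_c$ is regular and $O(1)$-Lipschitz on $D$. Hence $\int|e_c|\,dS_c\lesssim pL$ by (5).

For a $C^1$ vector field $V$, write $\delta_cV=\langle\nabla U_c,V\rangle-\operatorname{div}V$. The divergence theorem reads
$$
\int_B\delta_cV\,dP_c=\frac1r\int\langle V(y),x-y\rangle\,dS_c(y). \tag{7}
$$
Let $t_c=\delta_cV_c$. On $D$, both $V_c$ and $\nabla t_c=\nabla^2U_c\,V_c-\beta_c\nabla U_c$ have norm $O(1)$. For $x\in\Omega$ and heavy $c$, (6) and (7) give
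$$
|\bar t_c|\lesssim\frac{\Delta p\sqrt L+pL}{p\sqrt d}\lesssim\Delta\sqrt{L/d}\le1 .
$$
Thus $\int|t_c|\,dS_c\lesssim p\sqrt L$ by (5). By (6) and Markov's inequality, there is a constant $C_1\ge1$, independent of $x$, such that $|t_c|\le C_1$ on at least half of the mass of $S_c$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-C_1,C_1]$ and to $0$ outside $[-2C_1,2C_1]$. The function
$$
g_c=\delta_c\big(\chi(t_c)V_c\big)=\chi(t_c)\,t_c-\chi'(t_c)\langle\nabla t_c,V_c\rangle
$$
is bounded on $D$ by a constant $C_2$. Define
$$
g=\frac{1_D}{C_2}\cdot\frac{\sum_cw_c\,g_c\,e^{-U_c}}{\sum_cw_c\,e^{-U_c}},
$$
so that $|g|\le1$. For $x\in\Omega$, (7) gives
$$
\frac1p\int_{B_x}g\,dP=\frac1{C_2\,p\,r}\Big(\lambda(x)\sum_cw_c\int\chi(t_c)\,dS_c+O(pL)\Big).
$$
The sum is of order $p\sqrt L$, by (6) and the choice of $C_1$. Recall that $\sqrt L\le\eta_0\Delta$. For small $\eta_0$, the right side therefore has the sign of $\lambda$ on $\Omega_a\cup\Omega_b$, with absolute value of order $\Delta\sqrt{L/d}$. It is $O(\Delta\sqrt{L/d})$ on all of $\Omega$. Choosing $\gamma_0$ small proves (b).

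#### Step 3: proof of (a)

By approximation in $L^1(P)$, we may assume that $g$ is continuous. Let $S=\sum_cw_cS_c$, and let $\bar y$ be its barycentre. The implicit function theorem applied to $P(B_x)=p$ shows that $r$ is $C^1$, with $\nabla r=(x-\bar y)/r$. Therefore
$$
\nabla F_g(x)=\frac1{p\gamma r}\int g(y)\,(y-\bar y)\,dS(y).
$$
Let $u$ be any unit vector. The function $\langle u,y-\mu_c\rangle$ is regular for $P_c$ and $1$-Lipschitz. Also $|\langle u,\mu_c\rangle|\le R\Delta\|\Pi u\|$. By (5), (6) and $r\gtrsim\sqrt d$,
$$
|\langle u,\nabla F_g(x)\rangle|\le\frac2{p\gamma r}\int|\langle u,y\rangle|\,dS\lesssim\frac{L+\Delta\sqrt L\,\|\Pi u\|}{\gamma\sqrt d}\lesssim\frac{\sqrt L}\Delta+\|\Pi u\| .
$$
Integrating along the segment from $x$ to $x'$ proves (a). ∎

### 3.2 Proof of Proposition 2

Let $W(x,y)=1\{y\in B_x\}$ and $A^0_{ij}=W(x_i,x_j)$. Off the diagonal, row $i$ of $A$ and row $i$ of $A^0$ are indicators of nested sets. Their sizes are $k$ and a $\mathrm{Bin}(n-1,p)$ variable. Hence
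$$
\mathrm E\sum_j|A_{ij}-A^0_{ij}|\le\sqrt k+2,
$$
and it suffices to prove both claims with $A^0$ in place of $A$.

Given $x_i$, the terms $W(x_i,x_j)g(x_j)$ with $j\ne i$ are independent. Each has mean $p\gamma F_g(x_i)$ and variance at most $p$. This proves the second claim.

For the first, consider the convex sets $\{A^0v:v\in[-1,1]^n\}$ and $\{(k\gamma F(x_i))_i:F\in\mathcal F\}$. By duality, the largest $\ell^1$ distance from a point of the first set to the second is the largest difference of their support functions on $[-1,1]^n$. It therefore equals
$$
\Gamma=\sup_{u\in[-1,1]^n}\Big(\sum_j|\varphi_u(x_j)|-n\int|\varphi_u|\,dP\Big),\qquad \varphi_u=\sum_iu_iW(x_i,\cdot).
$$

The functions $\varphi_u$ depend on the sample, so we enlarge the class before symmetrising. Let $(x'_j)$ be an independent copy of the sample, and let
$$
\Phi=\Big\{\sum_i\big(u_iW(x_i,\cdot)+u'_iW(x'_i,\cdot)\big):\ u,u'\in[-1,1]^n\Big\}.
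$$
By Jensen's inequality,
$$
\mathrm E\,\Gamma\le\mathrm E\sup_{\varphi\in\Phi}\sum_j\big(|\varphi(x_j)|-|\varphi(x'_j)|\big).
$$
The class $\Phi$ is unchanged when any $x_j$ is exchanged with $x'_j$. We may therefore multiply the summands by independent random signs $\sigma_j$. Splitting the supremum and applying the contraction inequality (A.3) conditionally on both samples, we get
$$
\mathrm E\,\Gamma\le2\,\mathrm E\sup_{\varphi\in\Phi}\sum_j\sigma_j\varphi(x_j)=2\,\mathrm E\sum_{x}\Big|\sum_j\sigma_jW(x,x_j)\Big|\le4n\sqrt{k+1}.
$$
Here $x$ ranges over the $2n$ pooled points, and we used $\mathrm E\sum_jW(x,x_j)\le k+1$. Dividing by $nk\gamma$ completes the proof. ∎

### 3.3 Proof of Theorem 1

We may assume $\eta\le\eta_0$, since the bound is otherwise trivial. Note that $s\le k$, so $\eta\ge k^{-1/2}\ge n^{-1/2}$. The proof has four steps.

#### Step 1: a partition on which all votes are nearly constant

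In the range of $\Pi$, take an $\varepsilon$-net of the ball of radius $1/\varepsilon$, with at most $(3/\varepsilon^2)^K$ points. For a labelled point $(x,z)$, let $q$ be the net point nearest to $\Pi(x-\mu_z)$. We call $(z,q)$ the *cell* of the point. There are at most $m$ cells.

Put $\tilde x=x-\Pi(x-\mu_z)+q$. We have $\mathrm E\|\Pi(x-\mu_z)\|^2\le K$ by (A.1), and
$$
(t-t_0)_+\le t^2/(4t_0)\qquad\text{for }t_0>0. \tag{8}
$$
Hence $\mathrm E\|x-\tilde x\|\lesssim\varepsilon$.

Within a cell, $\Pi\tilde x$ is constant. By Proposition 1(a), the map $x\mapsto F(\tilde x)$ is then $O(\eta)$-Lipschitz on the cell, for every $F\in\mathcal F$. Given the cell, $x$ follows $P_z$ restricted to a convex set, so (A.1) applies. Writing $\bar F=\mathrm E[F(x)\mid\text{cell}]$, we obtain
$$
\mathrm E|F(x)-\bar F|\le2\,\mathrm E|F(x)-F(\tilde x)|+C\eta\lesssim\varepsilon+\eta. \tag{9}
$$

#### Step 2: the random errors

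We define five error terms. Let $\xi_1$ be the supremum in Proposition 2, so that $\mathrm E\xi_1\lesssim\eta$.

Write $F_{ab}=F_{g_{ab}}$, and let $f_{ab}$ be the vote with scores $g_{ab}(x_j)$. Let $x_i^*$ be the point of $\Omega_{z_i}$ nearest to $x_i$. Define
$$
\xi_2=\sum_{a<b}\frac1n\sum_i\big|f_{ab}(i)-F_{ab}(x_i^*)\big| .
$$
One can move $x_i$ into $\Omega_{z_i}$ by first shrinking $\Pi(x_i-\mu_{z_i})$ and then shrinking the whole vector $x_i-\mu_{z_i}$. The norm $\|x_i-\mu_{z_i}\|$ has conditional mean at most $\sqrt d$ and conditional variance at most $1$, given $z_i$. So (8) gives $\mathrm E\|x_i-x_i^*\|\lesssim1/\Delta+1/\sqrt d\lesssim\eta$. Propositions 1(a) and 2 now give $\mathrm E\xi_2\lesssim\eta$.

The Rademacher complexity of $\mathcal F$ is
$$
\frac1{k\gamma}\,\mathrm E\int\Big|\sum_i\sigma_iW(x_i,y)\Big|\,dP(y)\le\frac{\sqrt{np}}{k\gamma}\lesssim\eta. \tag{10}
$$
The same bound holds for the class $\{F-\bar F\}$, because subtracting a conditional mean from $W$ does not increase its second moment. Let $\bar F_i$ be the value of $\bar F$ on the cell of point $i$, and put
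$$
\xi_3=\sup_{F\in\mathcal F}\frac1n\sum_i|F(x_i)-\bar F_i| .
$$
By (9), symmetrisation and contraction, $\mathrm E\xi_3\lesssim\varepsilon+\eta$.

Next, define the $1$-Lipschitz functions
$$
\psi_+(t)=\min(1,t_+),\qquad\psi_-(t)=\psi_+(-t),\qquad\psi_0=1-\psi_+-\psi_- .
$$
Let $\mathcal F_{\min}$ be the class of pointwise minima of $K-1$ members of $\mathcal F$. Since $2\min(t,t')=t+t'-|t-t'|$, contraction and (10) show that its Rademacher complexity is $O(\eta)$. Therefore
$$
\xi_4=\max_{c,\ \psi\in\{\psi_+,\psi_-,\psi_0\}}\ \sup_{H\in\mathcal F_{\min}}\Big|\frac1n\sum_{z_i=c}\psi(H(x_i))-w_c\int\psi(H)\,dP_c\Big|
$$
has expectation $O(\eta)$. So does $\xi_5=\max_c\big|\#\{i:z_i=c\}/n-w_c\big|$.

Put $\xi=\varepsilon+\xi_1+\dots+\xi_5$. It remains to prove the deterministic bound $\operatorname{err}(\hat z)\lesssim\xi$. In doing so we may assume that $\xi$ is below a small constant.

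#### Step 3: some candidate is accurate and has small loss

Let $Z^*$ be the matrix that averages over the sample points in each cell. It is feasible for (1). For $i,j$ in the same cell and any $F\in\mathcal F$,
$$
|f_v(i)-f_v(j)|\le|f_v(i)-\bar F_i|+|f_v(j)-\bar F_j| .
$$
Hence $\|M(Z^*)\|_{\infty\to1}\le2(\xi_1+\xi_3)$. By Grothendieck's inequality,
$$
\|M(\widehat Z)\|_{\infty\to1}\le\|M(\widehat Z)\|_G\le K_G\|M(Z^*)\|_{\infty\to1}+\varepsilon\lesssim\xi .
$$

If $\{z_i,z_j\}=\{a,b\}$ with $a<b$, Proposition 1(b) gives $|F_{ab}(x_i^*)-F_{ab}(x_j^*)|\ge2$. Multiply by $\widehat Z_{ij}/n$ and sum. Since $\widehat Z$ is doubly stochastic,
$$
\alpha:=\frac1n\sum_{z_i\ne z_j}\widehat Z_{ij}\le K^2\|M(\widehat Z)\|_{\infty\to1}+\xi_2\lesssim\xi .
$$

Let $\mathbf 1_a$ be the indicator vector of cluster $a$. The eigenvalues of $\widehat Z$ lie in $[0,1]$, and those on $\mathcal H^\perp$ are below $1/2$. Thus
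$$
\sum_a\operatorname{dist}(\mathbf 1_a,\mathcal H)^2\le2\sum_a\mathbf 1_a^\top(I-\widehat Z)\mathbf 1_a=2\alpha n .
$$
Some enumerated tuple therefore satisfies $\sum_a\|h_a-\mathbf 1_a\|^2\le(2\alpha+K\varepsilon)n$. Each point that it misclassifies contributes at least $1/2$ to this sum. Its labelling $\zeta$ thus differs from $z$ at $O(\xi n)$ points, and it is kept because $\xi$ is small.

Use the votes $f_{ab}$ in the definition of $\operatorname{Hinge}(\zeta)$. By Proposition 1(b), point $i$ contributes at most
$$
|f_{ab}(i)-F_{ab}(x_i^*)|+C\,1\{\zeta_i\ne z_i\}
$$
to the bracket for the pair $(a,b)$. We conclude that $\operatorname{Hinge}(\hat z)\le\operatorname{Hinge}(\zeta)\lesssim\xi$.

#### Step 4: a candidate with small loss is accurate

We first show that every $H\in\mathcal F_{\min}$ and every $c$ satisfy
$$
\min\Big(\int\psi_+(H)\,dP_c,\ \int\psi_-(H)\,dP_c\Big)\lesssim\int\psi_0(H)\,dP_c. \tag{11}
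$$
Let $\Theta(t)=\int_0^t\psi_0$, and let $\bar\Theta$ be the $P_c$-mean of $\Theta(H)$. By Proposition 1(a), $H$ is $O(1)$-Lipschitz. So (A.1) with $q=1$ gives
$$
\int|\Theta(H)-\bar\Theta|\,dP_c\lesssim\int\psi_0(H)\,dP_c .
$$
If $\bar\Theta\le0$, then $\psi_+\le2\Theta_+\le2|\Theta-\bar\Theta|$. If $\bar\Theta\ge0$, then $\psi_-\le2|\Theta-\bar\Theta|$ by symmetry. This proves (11).

Let $f^{ab}$, $a<b$, be optimal votes in $\operatorname{Hinge}(\hat z)$, and put $f^{ba}=-f^{ab}$. Fix $a$ and let $h=\min_{b\ne a}f^{ab}$.

- If $\hat z_i=a$, then $1-\psi_+(h(i))\le\sum_{b\ne a}(1-f^{ab}(i))_+$.
- If $\hat z_i=b\ne a$, then $1-\psi_-(h(i))\le(1+f^{ab}(i))_+$.

By the definition of $\xi_1$, some $H\in\mathcal F_{\min}$ has $\frac1n\sum_i|h(i)-H(x_i)|\le K\xi$. Consequently
$$
\frac1n\sum_{\hat z_i=a}\big(1-\psi_+(H(x_i))\big)+\frac1n\sum_{\hat z_i\ne a}\big(1-\psi_-(H(x_i))\big)\lesssim\xi. \tag{12}
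$$
Since $\psi_0\le1-\psi_\pm$, (12) and the definition of $\xi_4$ give $\int\psi_0(H)\,dP_c\lesssim\xi$ for every $c$. They also give
$$
\frac{\#\{z_i=c,\ \hat z_i=a\}}n\le\int\psi_+(H)\,dP_c+C\xi,\qquad \frac{\#\{z_i=c,\ \hat z_i\ne a\}}n\le\int\psi_-(H)\,dP_c+C\xi .
$$
By (11), one of these two counts is $O(\xi n)$.

Take for $a=a(c)$ the most frequent estimated label in cluster $c$. The first count is then at least $wn/(2K)$, so the second is $O(\xi n)$. A label outside the range of $a(\cdot)$ would be carried by $O(\xi n)<wn/2$ points, which is impossible for a kept candidate. Hence $a(\cdot)$ is a permutation and $\operatorname{err}(\hat z)\lesssim\xi$. ∎

### 3.4 Proof of Theorem 2

#### Step 1: one cluster supplies all the neighbours

Take equal weights, $P_1=\mathcal N(0,(1-\tau)I)$, and $P_a=\mathcal N(\mu_a,I)$ for $a\ge2$. Draw $\mu_2,\dots,\mu_K$ independently from $\mathcal N(0,\omega I)$, where $\omega=3\Delta^2/(2d)<1$. Call the points of cluster 1 *tight* and the others *loose*.

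The assumption on $\tau$ gives $\Delta^2\le d/8$ and $d\ge4C_0^2\log n$. For large $C_0$, standard Gaussian and binomial tail bounds show that the following hold with probability $1-O(1/n)$:

- all distances between the means lie in $[\Delta,2\Delta]$, so the mixture belongs to $\mathcal M(d,\Delta)$;
- there are more than $k$ tight points;
- for all $i\ne j$,
$$
\Big|\,\|x_i-x_j\|^2-\|\mu_{z_i}-\mu_{z_j}\|^2-\operatorname{tr}\Sigma_{z_i}-\operatorname{tr}\Sigma_{z_j}\Big|<\tfrac12C_0\sqrt{d\log n}. \tag{13}
$$

On this event, let $j$ be tight and $l$ be loose, both different from $i$. Then
$$
\|x_i-x_j\|^2-\|x_i-x_l\|^2<4\Delta^2-\tau d+C_0\sqrt{d\log n}=0 .
$$
So every neighbour of every point is tight.

Let $\mathcal T$ consist of the indices and positions of the tight points. It is independent of the means. For a set $N$ of $k$ tight points, let $\Pi_N$ be the projection onto their linear span, and put $T_N(x)=(\Pi_Nx,\|x\|)$. Let $N(x)$ be the set of the $k$ tight points nearest to $x$, and define
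$$
Y(x)=\big(N(x),\,T_{N(x)}(x)\big).
$$
If there are at most $k$ tight points, let $Y$ be constant.

On the event above, the graph and its edge lengths are functions of $\mathcal T$ and of the values $Y(x_i)$ at the loose points. Up to an error $O(1/n)$, it therefore suffices to bound the risk of an estimator that is given these data and also the means.

#### Step 2: a neighbour list says little about the mean

Condition on $\mathcal T$. Let $\theta\sim\mathcal N(0,\omega I)$, let $x\sim\mathcal N(\theta,I)$ given $\theta$, and put $Y=Y(x)$. We claim that
$$
I(\theta;Y)\le12s. \tag{14}
$$

The squared correlation of $\theta$ and $x$ in each coordinate is $\omega/(1+\omega)\le1/2$. We can thus insert a standard Gaussian vector $x'$ so that $Y-x-x'-\theta$ is a Markov chain. Here $x'$ has squared correlation $1/2$ with $x$ and $2\omega/(1+\omega)$ with $\theta$. By (A.4),
$$
I(\theta;Y)\le2\omega\,I(x';Y).
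$$

For a fixed set $N$, let $\nu_N$ be the law of $T_N(x)$. Let $\varrho_N(x',\cdot)$ be the conditional density of $T_N(x)$ given $x'$, with respect to $\nu_N$. Then $\mathrm E\varrho_N(x',T_N(x))$ is the squared Hilbert–Schmidt norm of the operator $f\mapsto\mathrm E[f(T_N(x))\mid x']$.

The functions of $T_N(x)$ have an orthonormal basis of products of Hermite polynomials in at most $k$ coordinates and Laguerre polynomials in $\|x-\Pi_Nx\|^2$. A basis element of degree $j$ in $x$ is an Ornstein–Uhlenbeck eigenfunction, and the operator multiplies its norm by $2^{-j/2}$. Hence
$$
\mathrm E\,\varrho_N(x',T_N(x))\le\Big(\sum_{j\ge0}2^{-j}\Big)^k\sum_{j\ge0}4^{-j}=\tfrac43\,2^k .
$$

Let $J\le\binom nk$ be the number of possible sets $N$. Consider the reference law that draws $N$ uniformly and then draws $t$ from $\nu_N$. Given $x'$, the density of $Y$ at $(N,t)$ with respect to this law is at most $J\varrho_N(x',t)$. Mutual information is at most the mean divergence from any reference law. By Jensen's inequality,
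$$
I(x';Y)\le\log\Big(J\sum_N\mathrm E\,\varrho_N(x',T_N(x))\Big)\le\log\big(\tfrac43\,2^kJ^2\big)\le2kL+3k\le4kL .
$$
Since $8\omega kL=12s$, this proves (14).

#### Step 3: from information to error

Still given $\mathcal T$, let $Q$ be the law of $Y$. Let $q_\theta$ be the density of $Y$ given $\theta$, with respect to $Q$. The means $\mu_2$ and $\mu_3$ are independent, so two applications of Jensen's inequality give
$$
\mathrm E\int\sqrt{q_{\mu_2}q_{\mu_3}}\,dQ=\int\big(\mathrm E\sqrt{q_\theta}\big)^2dQ\ge\Big(\mathrm E\int\sqrt{q_\theta}\,dQ\Big)^2\ge e^{-I(\theta;Y)} .
$$
Any two densities satisfy $\int\min(q,q')\ge\frac12\big(\int\sqrt{qq'}\big)^2$. With (14), this gives
$$
\mathrm E\int\min(q_{\mu_2},q_{\mu_3})\,dQ\ge\tfrac12e^{-24s}.
$$
Pinsker's inequality and (14) also give $\mathrm E\int(q_\theta-1)_+\,dQ\le\sqrt{6s}$.

The expected Bayes error for the label of one loose point is therefore
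$$
1-\frac1{K-1}\,\mathrm E\int\max_{a\ge2}q_{\mu_a}\,dQ\ \ge\ \max\Big(\frac{e^{-24s}}{2(K-1)},\ \frac{K-2}{K-1}-\sqrt{6s}\Big).
$$
This holds for every $\mathcal T$, and the expected fraction of loose points is $(K-1)/K$.

It remains to account for the permutation in the definition of the error. Given the revealed data, the labels of the loose points are independent. For each of the $K!$ permutations, the error fraction thus has conditional variance at most $1/n$. Its conditional mean is at least the conditional Bayes error. Minimising over permutations costs at most $K!/\sqrt n$.

Finally, restricting the prior to mixtures in $\mathcal M(d,\Delta)$ costs $O(1/n)$. Some mixture in the class therefore has the stated risk. ∎

**Remark.** For these mixtures, nearest neighbours can be far less informative than random ones. Suppose that $\Delta^2\ge C_0\sqrt{d\log n}$. By (13), two points lie in the same loose cluster exactly when their squared distance is within $\frac12C_0\sqrt{d\log n}$ of $2d$. Now give each point $C\log n$ uniformly random partners, with distances, and keep the edges that pass this test. With high probability, the nontrivial components are the loose clusters and the isolated points form the tight one. Hence, for $k=C\log n$ and
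$$
\sqrt{d\log n}\ll\Delta^2\ll d/\log^2n,
$$
random partners give exact recovery, while nearest neighbours do no better than guessing on the loose clusters.

## 4 Conclusions

When clusters may differ in shape, the number of neighbours needed is governed by $k\log(n/k)\asymp d/\Delta^2$. Above this level the partition can be recovered efficiently, even if most clusters contain no edge. Below it, a vanishing difference in variance defeats every method based on the graph. Any correction for hubs must then use distances outside the $k$-neighbour lists.

Several questions remain. The lower bound needs three clusters. The two bounds are shown to match only when $k\log^2(n/k)\le d$. Above the threshold, the optimal error is located only between $e^{-O(s)}$ and $O(s^{-1/2})$. We have also treated $K$, $w$, $\kappa$ and $R$ as constants, and the enumeration stage is not meant to be practical.

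## Appendix A. Concentration and information inequalities

**Strongly log-concave measures.** Let $\nu$ have density $e^{-U}$ on a convex set, with $U-\|\cdot\|^2/2$ convex. For locally Lipschitz $f$ and $q\ge1$,
$$
\operatorname{Var}_\nu f\le\int\|\nabla f\|^2d\nu,\qquad \Big\|f-\int f\,d\nu\Big\|_{L^q(\nu)}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q(\nu)}. \tag{A.1}
$$
These are the Gaussian Poincaré and Maurey–Pisier inequalities [19], transferred to $\nu$ by Caffarelli's contraction theorem [9]. If $U\in C^2(\mathbb R^d)$ and a ball $B$ has $\nu(B)=\pi\le1/2$, the isoperimetric inequality of [5] gives
$$
\int_{\partial B}e^{-U}\ge C^{-1}\pi\sqrt{\log(1/\pi)}. \tag{A.2}
$$
The constants here are absolute.

**Symmetrisation and contraction** [15]. Let $\sigma_i$ be independent uniform signs. For a bounded set $\mathcal S\subset\mathbb R^n$ and $1$-Lipschitz functions $\psi_i$,
$$
\mathrm E\sup_{t\in\mathcal S}\sum_i\sigma_i\psi_i(t_i)\le\mathrm E\sup_{t\in\mathcal S}\sum_i\sigma_it_i. \tag{A.3}
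$$
The Rademacher complexity of a class $\mathcal G$ is $\mathrm E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(x_i,z_i)$. The expected supremum of the empirical mean minus the true mean is at most twice this quantity. For $[0,1]$-valued classes, the expected supremum of the absolute difference is at most four times this quantity plus $n^{-1/2}$.

**Gaussian data processing.** Let $(X,X')$ be jointly Gaussian vectors whose coordinate pairs are independent with correlation $\rho$. For every Markov chain $Y-X-X'$,
$$
I(X';Y)\le\rho^2I(X;Y). \tag{A.4}
$$
This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [4, Chapter 5], applied to the conditional law of $X$ given $Y$.

## Appendix B. Grothendieck's inequality

For a real matrix $M$, let $\|M\|_{\infty\to1}=\max_{\|v\|_\infty\le1}\|Mv\|_1$. Let $\|M\|_G$ be the maximum of $\sum_{i,j}M_{ij}\langle u_i,v_j\rangle$ over unit vectors $u_i,v_j$ in a Hilbert space. There is a constant $K_G<1.8$ such that
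$$
\|M\|_{\infty\to1}\le\|M\|_G\le K_G\|M\|_{\infty\to1};
$$
see [1]. By semidefinite duality,
$$
\|M\|_G=\min\Big\{\tfrac12(\operatorname{tr}D_1+\operatorname{tr}D_2):\ D_1,D_2\text{ diagonal},\ \begin{pmatrix}D_1&M\\M^\top&D_2\end{pmatrix}\succeq0\Big\}.
$$
Since $M(Z)$ is linear in $Z$, problem (1) is a single semidefinite program of polynomial size.
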